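# Calibrated posteriors from finite-dimensional likelihoods: estimating equations and doubly robust causal estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian methods for doubly robust (DR) estimation usually replace the likelihood by an empirical likelihood, a bootstrap or a two-step scheme. We study when some such departure is unavoidable. We consider all smooth, regular likelihoods and additive losses with a fixed finite number of parameters. A posterior is called calibrated if it is consistent and its limiting variance equals the sampling variance, throughout an open set of distributions. If the dispersion matrix of a smooth bounded estimating equation can vary in all directions while the root stays fixed, a jointly calibrated posterior exists locally if and only if the estimating functions span a finite-dimensional space. For analytic scalar equations, the only other solutions are mixture scores. For paired data with unrestricted dependence, a smooth functional of the marginal law can be calibrated on some open set if and only if it is a function of finitely many means on some open set. In semiparametric linear regression with unrestricted error variance, a correct logistic or probit propensity score and bounded atomless covariates, no such posterior is calibrated for the treatment effect. With linear-fractional treatment odds, an explicit likelihood is both DR and calibrated.

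*MSC:* 62D20, 62F15, 62F35

*Keywords:* Causal inference; Double robustness; Estimating equations; Learning rate; Misspecification; Sandwich variance

## 1. Introduction

Doubly robust (DR) estimators combine a propensity score (PS) model with an outcome regression (OR) model, and are consistent when either is correct. They are defined by estimating equations, and their variance is given by the sandwich formula. Bayesian inference starts from a likelihood instead. When the likelihood is misspecified, the posterior variance is an inverse Hessian, which generally differs from the sandwich variance (Kleijn and van der Vaart, 2012; Müller, 2013).

There are three established responses. The first replaces the likelihood by an exponentially tilted empirical likelihood (Schennach, 2005; Chib et al., 2018; Yiu et al., 2020). Luo et al. (2023) combined this device with a plug-in PS, in order to obtain a prior-to-posterior update for DR estimation. The second updates with a loss function (Bissiri et al., 2016) and tunes a learning rate from the data (Lyddon et al., 2019; Syring and Martin, 2019; Onizuka, 2026). In both cases the update is no longer a product of one factor per observation, so the posterior from one batch of data cannot simply serve as the prior for the next. The third response uses an infinite-dimensional model, sometimes with data-dependent corrections (Chamberlain and Imbens, 2003; Szpiro et al., 2010; Ray and van der Vaart, 2020; Breunig et al., 2025).

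This leaves a basic question. Could an ordinary parametric model, with enough well-chosen nuisance parameters, produce the sandwich variance by itself? For a mean it can, since the normal model with unknown variance does so.

The existing negative arguments do not settle the question. Robins and Ritov (1997) concern uniform inference by procedures that ignore the PS. Zigler et al. (2013) and Saarela et al. (2016) explain how feedback from the outcome distorts the PS in joint models of a particular form. McAlinn and Takanashi (2026) ask when a loss-based update has a belief interpretation, which is separate from its coverage. None of these arguments excludes a more ingenious likelihood.

In this paper we treat all smooth, regular, finite-dimensional likelihoods and losses together. This class includes joint PS and OR models, and losses in which the learning rate is a parameter. We require calibration on an open set of distributions, however small, and obtain the following.

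1. **A characterization for estimating equations.** When the dispersion can vary in all directions, joint calibration is possible exactly for equations of finite rank (Theorem 3.2). For analytic scalar equations the classification is complete (Corollary 3.4).
2. **A characterization for general functionals of paired data.** Under unrestricted dependence within pairs, only functions of finitely many means can be calibrated, in a local sense (Theorem 3.6).
3. **An answer for DR estimation.** With unrestricted error variance, bounded covariates and a logistic, probit or complementary log-log PS, a calibrated posterior for the treatment effect exists if and only if the covariate law has an atom (Theorem 4.2). With linear-fractional odds there is a calibrated DR likelihood whether or not it has an atom (Theorem 4.1).
4. **The cost of calibration.** For one coefficient of a linear regression on $p$ continuous covariates, the smallest calibrated model has $p^4/24+O(p^3)$ parameters (Proposition 5.1).

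The conclusions resemble the classical theorem on sufficient statistics of fixed dimension (Koopman, 1936; Pitman, 1936), although no sufficiency is assumed. The closest methods come from the theory of elicitation. There, the linear relation between the gradient of a loss and an estimating function, together with the symmetry of the Hessian, is used to study which functionals minimize an expected loss (Osband, 1985; Fissler and Ziegel, 2016). Frongillo and Kash (2021) study how many auxiliary parameters this requires. We use the same starting point, and add the requirement that the curvature of the loss equal the sampling precision.

Section 2 gives the setting. Section 3 contains the general results and Section 4 treats double robustness. Examples follow in Section 5, and Section 6 concludes. The proofs for Sections 3 and 4 are in the appendices.

## 2. Background

### 2.1. Semiparametric linear regression

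Let $Z=(X,D,Y)$ consist of confounders, a binary treatment and an outcome. Suppose that
$$\mathbb E(Y\mid D,X)=\theta D+h(X), \tag{2.1}$$
with $h$ unknown. Under no unmeasured confounding, $\theta$ is the average treatment effect (ATE). Write $e(x)=P(D=1\mid X=x)$. For any bounded weight $c$, the function
$$c(X)\{D-e(X)\}\{Y-\theta D-h(X)\}$$
keeps mean zero if either $e$ or $h$ is replaced by a wrong function. This is the basis of G-estimation (Robins et al., 1992) and of the PS regression of Luo et al. (2023). We leave the conditional variance of $Y$ unrestricted.

### 2.2. Working models and calibration

Observations are independent with common law $P$, and $Pf=\int f\,dP$. Fix a probability measure $\mu$ on the sample space, and identify functions that agree $\mu$-almost everywhere. Let $\mathcal P$ be the set of laws whose $\mu$-density is bounded and bounded away from zero, with the supremum norm on densities. A *perturbation* is a signed measure $\delta$ with bounded $\mu$-density and total mass zero. Smooth means infinitely differentiable.

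A *working model* consists of a loss $\ell(z,\eta)$, with $\eta$ in an open subset of $\mathbb R^k$, and a smooth map $g(\eta)\in\mathbb R^p$ giving the parameter of interest. Its posterior is
$$\pi(\eta\mid z_1,\dots,z_n)\propto\pi_0(\eta)\exp\Big\{-\sum_{i=1}^n\ell(z_i,\eta)\Big\}. \tag{2.2}$$
We call the model a *likelihood* if $e^{-\ell(\cdot,\eta)}$ is a probability density for each $\eta$. Write $s=-\partial\ell/\partial\eta$ for the score and $\dot s$ for its derivative, which is a symmetric matrix. Let $\mathcal O\subset\mathcal P$.

**Assumption 2.1.** The loss is smooth in $\eta$. The loss and each of its derivatives are dominated, locally uniformly in $\eta$, by functions in $L^2(\mu)$.

**Assumption 2.2.** For $P\in\mathcal O$, the risk $P\ell(\cdot,\eta)$ has a unique minimizer $\eta(P)$, which is continuous in $P$. At this minimizer, $H=-P\dot s$ and $V=Pss^\top$ are positive definite.

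Let $G$ be the derivative of $g$ at $\eta(P)$. Under the usual conditions for posterior normality, the posterior covariance of $g(\eta)$ is asymptotically $GH^{-1}G^\top/n$. The sampling covariance of the posterior center is asymptotically $GH^{-1}VH^{-1}G^\top/n$ (Chernozhukov and Hong, 2003; Kleijn and van der Vaart, 2012). Credible intervals for all contrasts have their nominal limiting coverage exactly when the two matrices agree.

**Definition 2.1** (*Calibration*). A working model is *calibrated for $\xi(P)$ on $\mathcal O$* if Assumptions 2.1 and 2.2 hold and, for every $P\in\mathcal O$,
$$g\{\eta(P)\}=\xi(P),\qquad GH^{-1}G^\top=GH^{-1}VH^{-1}G^\top. \tag{2.3}$$

The dimension $k$ may be arbitrarily large, and the working model need not be correct at any law in $\mathcal O$.

A *smooth functional* is a smooth map on an open subset of $\mathcal P$ whose derivative at $P$ is $\delta\mapsto\delta\varphi_P$, for a bounded influence function $\varphi_P$ with $P\varphi_P=0$.

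## 3. Calibrated Bayesian inference

### 3.1. Functions of finitely many means

We begin by extending the familiar robustness of the normal model for a mean.

**Proposition 3.1.** *Let $\xi(P)=\Psi(PT)$, where $T$ is a bounded nonconstant vector of statistics and $\Psi$ is smooth on an open set $\mathcal W$. Let $S$ be a basis, modulo constants, of the span of all $T_i$ and $T_iT_j$. Then the likelihood*
$$dP_\eta=\exp\{\eta^\top S-K(\eta)\}\,d\mu,\qquad g(\eta)=\Psi(P_\eta T),$$
*is calibrated for $\xi$ on $\{P\in\mathcal P:PT\in\mathcal W\}$.*

*For each such $P$, and any bounded, continuous, positive prior density, the posterior law of $\sqrt n\{g(\eta)-\Psi(\bar T_n)\}$ converges weakly, almost surely, to $N\{0,\dot\Psi\operatorname{Cov}_P(T)\dot\Psi^\top\}$. Here $\bar T_n$ is the sample mean.*

The remaining results of this section are converses to this construction.

### 3.2. Systems of estimating equations

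Let $U(z,\xi)\in\mathbb R^p$ be an estimating function for $\xi\in\mathbb R^p$, with derivative $\dot U$ in $\xi$.

**Assumption 3.1.** The function $U$ is smooth in $\xi$. It and each of its derivatives are bounded, locally uniformly in $\xi$. On an open set $\mathcal O\subset\mathcal P$, the equation $PU(\cdot,\xi)=0$ has a continuous root $\xi(P)$, at which $J=-P\dot U$ and $\Omega=PUU^\top$ are nonsingular.

We call $C(P)=J^{-1}\Omega$ the *dispersion matrix*. For a correctly specified quasi-likelihood it is the dispersion parameter times the identity. For a scalar loss it is the reciprocal of the learning rate that calibration requires.

We say that $U$ has *finite rank* near $\xi_0$ if the components of $U(\cdot,\xi)$, for $\xi$ near $\xi_0$, span a finite-dimensional space. Equivalently, $U(z,\xi)=M(\xi)T(z)$ for a finite vector of statistics $T$.

**Theorem 3.2** (*Variable dispersion*). *Let Assumption 3.1 hold, let $P_0\in\mathcal O$, and put $\xi_0=\xi(P_0)$.*

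*(a) If $U$ has finite rank near $\xi_0$, some likelihood is calibrated for $\xi$ on a neighborhood of $P_0$.*

*(b) Suppose that $P_1,\dots,P_m\in\mathcal O$ also have root $\xi_0$, and that*
$$\operatorname{rank}\big[C(P_1)-C(P_0),\ \dots,\ C(P_m)-C(P_0)\big]=p. \tag{3.1}$$
*If a working model with $k$ parameters is calibrated for $\xi$ on $\mathcal O$, then $U$ has finite rank near $\xi_0$. The dimension of its span is at most $(m+1)k$.*

Thus finite rank is necessary and sufficient whenever (3.1) can be met in every neighborhood of $P_0$. This is so if one can add noise that leaves $\xi$ and $J$ unchanged and increases $\Omega$ by a positive definite matrix.

At the other extreme, the dispersion is determined by the root and does not need to be learned. This happens for only one kind of equation.

**Theorem 3.3** (*Fixed dispersion*). *Let Assumption 3.1 hold, and suppose that on $\mathcal O$ the matrix $C(P)$ depends on $P$ only through $\xi(P)$. Fix $P_0\in\mathcal O$, and put $\xi_0=\xi(P_0)$ and $T=U(\cdot,\xi_0)$. Then, near $\xi_0$,*
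$$U(z,\xi)=\frac{M(\xi)T(z)}{1+w(\xi)^\top T(z)}, \tag{3.2}$$
*where $M$ is smooth with $M(\xi_0)=I$, and $w$ is a local diffeomorphism with $w(\xi_0)=0$. Whenever $U$ has this form, the mixture likelihood $(1+w^\top T)\,dP_0$ is calibrated for $\xi$ near $P_0$.*

This likelihood has the form of the dual likelihood of Mykland (1995). For scalar equations the two theorems cover all cases.

**Corollary 3.4.** *Let $p=1$, let Assumption 3.1 hold, and let each $U(z,\cdot)$ be real analytic on an interval containing $\xi(\mathcal O)$. A working model calibrated near $P_0\in\mathcal O$ exists if and only if, near $\xi(P_0)$, the function $U$ has finite rank or has the form (3.2).*

### 3.3. A single parameter of interest

Often only one coordinate needs to be calibrated. The next result applies to any scalar functional, and does not require the working model to estimate any nuisance parameter correctly.

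**Theorem 3.5.** *Let $\theta$ be a smooth scalar functional on a nonempty open set $\mathcal O$. Let $\mathcal L$ be a linear space of perturbations such that $\varphi_P$ is constant along every segment in $\mathcal O$ with direction in $\mathcal L$.*

*If a working model with $k$ parameters is calibrated for $\theta$ on $\mathcal O$, there are a nonempty open set $\mathcal O'\subset\mathcal O$ and a subspace $\mathcal L_1\subset\mathcal L$ of codimension at most $k$ such that*
$$\delta(\varphi_P^2)=0\qquad\text{for all }P\in\mathcal O'\text{ and }\delta\in\mathcal L_1.$$

At any one law, $k$ parameters can respond to only $k$ directions of perturbation. The content of the theorem is that a single subspace $\mathcal L_1$ serves for a whole open set of laws.

For clustered data this gives a characterization with no exceptional family. Suppose that each observation is an unordered pair $\{Z_1,Z_2\}$, so that $P$ has a symmetric density with respect to $\mu\otimes\mu$. Let $F_P$ be the law of one member. The dependence within pairs is unrestricted.

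**Theorem 3.6** (*Paired data*). *Let $\theta$ be a smooth scalar functional of the marginal law, and let $\mathcal O$ be a nonempty open set of pair laws on which $\theta(F_P)$ is defined. The following are equivalent.*

1. *Some working model is calibrated for $\theta(F_P)$ on a nonempty open subset of $\mathcal O$.*
2. *Some likelihood is calibrated for $\theta(F_P)$ on a nonempty open subset of $\mathcal O$.*
3. *On a nonempty open subset of $\mathcal O$, $\theta(F_P)=\Psi(F_PT)$ for a smooth $\Psi$ and a finite vector $T$ of bounded statistics.*

## 4. Double robustness

We return to independent units $Z=(X,D,Y)$. Let $\mu$ be the product of a covariate law $\mu_X$, the uniform law on $\{0,1\}$ and the uniform law on $[-1,1]$.

### 4.1. Linear-fractional treatment odds

Consider the working models
$$\frac{e_\gamma(x)}{1-e_\gamma(x)}=\frac{a_\gamma(x)}{b_\gamma(x)},\qquad h(x)=\beta^\top f(x).$$
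Here $f$ is bounded, and $a_\gamma,b_\gamma$ are bounded functions that are affine in $\gamma$. We call the PS model correct if it holds at some $\gamma$ with $a_\gamma,b_\gamma>0$. This class includes a known PS, the linear probability model and the linear odds model. The special relation between such models and least squares was noted by Robins et al. (2007) and Kline (2011).

Put $W_\gamma=Db_\gamma(X)-(1-D)a_\gamma(X)$ and $\varepsilon=Y-\theta D-\beta^\top f(X)$. For a bounded vector $r(X)$ with the same dimension as $\gamma$, consider the equations
$$P\{r(X)W_\gamma\}=0,\qquad P\{f(X)\varepsilon\}=0,\qquad P\{W_\gamma\varepsilon\}=0. \tag{4.1}$$
The first is a linear system in $\gamma$. Given $\gamma$, the other two form a linear system in $(\theta,\beta)$. Let $\mathcal O$ be the set of laws in $\mathcal P$ at which both systems are nonsingular.

**Theorem 4.1.** *There is a finite-dimensional likelihood that is calibrated on all of $\mathcal O$ for the $\theta$-component of the root of (4.1). Under (2.1), this component equals the ATE if either the PS model or the OR model is correct.*

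The resulting posterior is an ordinary application of Bayes' theorem, with no plug-in step and no variance correction.

### 4.2. Unrestricted OR and correctly specified PS

Now let $\{e_\gamma\}$ be any PS model indexed by an open subset of $\mathbb R^q$. Assume that $\gamma\mapsto e_\gamma$ is continuously differentiable in the supremum norm, and that each $e_\gamma$ is bounded away from 0 and 1. Define
$$\mathcal M=\{P\in\mathcal P:\ \text{(2.1) holds, and }e=e_\gamma\text{ for some }\gamma\}.$$
A calibrated DR posterior must in particular be calibrated on $\mathcal M$.

**Theorem 4.2.** *(a) Suppose that a working model with $k$ parameters is calibrated for $\theta$ on a nonempty relatively open subset of $\mathcal M$. Then there are a linear space $\mathcal F$ of functions of $(d,x)$, with $\dim\mathcal F\le k$, and a nonempty open set $\Gamma$, with the following property. For each $\gamma\in\Gamma$, some $f_\gamma\in\mathcal F$ satisfies*
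$$f_\gamma(1,x)>0,\qquad\Big\{\frac{e_\gamma(x)}{1-e_\gamma(x)}\Big\}^2=\frac{f_\gamma(0,x)}{f_\gamma(1,x)} \tag{4.2}$$
*on a set of positive $\mu_X$-measure.*

*(b) Let $X\in\mathbb R^q$ be bounded, and let $e_\gamma(x)=L(\gamma^\top x)$, where $L$ is the inverse logit, probit or complementary log-log link. A working model calibrated for $\theta$ on a nonempty relatively open subset of $\mathcal M$ exists if and only if $\mu_X$ has an atom.*

The exception in (b) is degenerate. If $x_0$ is an atom, the difference in means within the stratum $X=x_0$ identifies $\theta$, and no PS is needed.

A single continuously distributed covariate removes all atoms. In that case, take any working model satisfying Assumptions 2.1 and 2.2 on a relatively open subset of $\mathcal M$. Both sides of the equations in (2.3) are continuous in $P$. Hence the model has the wrong limit or the wrong variance on a dense open part of that subset. Allowing heterogeneous effects does not help, since the larger model contains $\mathcal M$.

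The proof turns model feedback into a general obstruction. To report the right variance, the loss must respond to residual variances weighted by a function of the PS. But the parameters that control these weights then respond to the residual variances too. By changing the residual variances, one can hold those parameters fixed while the true PS moves.

## 5. Examples

### 5.1. Example 1: The size of a calibrated linear regression

Let $\mu$ be uniform on a cube in $\mathbb R^{p+1}$, with $Z=(X,Y)$. Let $\theta$ be the first coordinate of $\beta(P)=(PXX^\top)^{-1}P(XY)$. Put
$$N_p=\binom{p+4}{4}-p-1.$$

**Proposition 5.1.** *Every working model calibrated for $\theta$ on a nonempty open set has at least $N_p$ parameters. Some likelihood with $N_p+p(p+3)/2$ parameters is calibrated on all of $\mathcal P$.*

*Proof.* Let $T$ list the $p(p+3)/2$ monomials $x_ix_j$ and $x_iy$. Their pairwise products are the quartic monomials of degree at most two in $y$, and there are $N_p$ of these. Proposition 3.1 gives the upper bound.

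For the lower bound, apply Theorem 3.5 with $\mathcal L=\{\delta:\delta T=0\}$. Here
$$\varphi_P=(c^\top x)(y-\beta^\top x),$$
where $c$ is the first column of $(PXX^\top)^{-1}$. As $P$ ranges over $\mathcal O'$, the pair $(c,\beta)$ ranges over an open set. Extracting coefficients in $(c,\beta)$ shows that the functions $\varphi_P^2$ span all $N_p$ quartic monomials above.

These monomials are linearly independent modulo the span of $1$ and $T$. They therefore define $N_p$ independent linear functionals on $\mathcal L$, all of which vanish on $\mathcal L_1$. Hence $N_p\le k$. ∎

With ten covariates, at least 990 parameters are needed to calibrate one coefficient, and 1055 suffice. The sandwich matrix itself has only 55 distinct entries.

### 5.2. Example 2: One logistic regression coefficient

Let $\mu$ be the product of the uniform laws on a cube in $\mathbb R^p$ and on $\{0,1\}$. Let $\theta$ be one coordinate of the population logistic regression coefficient $\beta(P)$. We show that no working model is calibrated for $\theta$ on any nonempty open set.

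The influence function is $(c^\top x)\{y-\operatorname{expit}(\beta^\top x)\}$ with $c\ne0$. Let $\mathcal L$ consist of the perturbations with density $(2y-1)f(x)$, where $\int xf\,d\mu=0$. These leave $\beta$ and $c$ unchanged, and
$$\delta(\varphi_P^2)=-\tfrac12\int(c^\top x)^2\tanh(\beta^\top x/2)f(x)\,d\mu.$$
By Theorem 3.5, calibration would place the functions $(c^\top x)^2\tanh(\beta^\top x/2)$, for $P\in\mathcal O'$, in a finite-dimensional space.

Choose laws in $\mathcal O'$ with coefficients $\lambda_j\beta$, where $\beta\ne0$ and the $\lambda_j>0$ are distinct. Any finite linear relation among the corresponding functions extends to $\mathbb R^p$ by analyticity. Restrict it to a generic line through the origin. The term with the largest $\lambda_j$ has a complex pole that no other term has, so the relation is trivial. The span is therefore infinite-dimensional.

### 5.3. Example 3: Robust location

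Let $\mu$ be uniform on $[-1,1]$ and $U=\psi(z-\xi)$. Suppose that $\psi$ is bounded and real analytic on $\mathbb R$, with $\psi'>0$ and $\psi(0)=0$.

The form (3.2) is impossible, because it would keep the sign of $U(z,\xi)$ fixed as $\xi$ moves. Finite rank would make $\psi$ solve a linear differential equation with constant coefficients. Bounded solutions of such equations are trigonometric sums, which are not strictly increasing. By Corollary 3.4, no working model is calibrated for this location parameter, whatever scale or learning-rate parameters it includes.

## 6. Discussion

Three properties are at issue: updating by one factor per observation, a fixed finite number of parameters, and exact asymptotic calibration. They are compatible for functions of finitely many means. Within smooth regular models, they are incompatible for DR estimation with a logistic PS, atomless covariates and unrestricted error variance. Empirical likelihood and tuned learning rates give up the first property, and Dirichlet process methods give up the second. Theorem 4.2 shows that some such step is necessary.

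The negative results do not cover nonsmooth or singular working models, or dimensions that grow with $n$. They do not exclude conservative or approximate coverage, and they give no lower bound on the size of the coverage error. Theorem 4.2 uses error variances that may depend on both $D$ and $X$, so it does not address the homoskedastic submodel.

Two classification problems remain open. One concerns vector equations whose dispersion varies in some directions only. The other concerns arbitrary scalar functionals of unclustered data, for which Theorem 3.5 is only a necessary condition.

## Appendix A. Preliminaries and proofs of Proposition 3.1 and Theorem 4.1

We use four elementary facts.

- **(F1)** By continuity, $\eta(P)$ agrees locally with the smooth solution of $Ps=0$ given by the implicit function theorem. Its derivative in direction $\delta$ is $H^{-1}\delta s$. Likewise, under Assumption 3.1 the derivative of $\xi(P)$ is $J^{-1}\delta U$.
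- **(F2)** If $\delta s\{\cdot,\eta(P)\}=0$ and $P+t\delta\in\mathcal O$ for small $|t|$, then $\eta(P+t\delta)=\eta(P)$ for small $|t|$. The same holds for $U$ and $\xi$.
- **(F3)** Suppose that $Pf=0$ and $Ps=0$, and that $\delta f=0$ for every perturbation with $\delta s=0$. Then $f$ is a linear combination of the entries of $s$. Indeed, linear algebra places $f$ in the span of $1$ and $s$, and integrating against $P$ removes the constant.
- **(F4)** If a model is calibrated for a smooth functional on an open set, then $\varphi_P=GH^{-1}s$. This follows by differentiating the first equation of (2.3).

**Proof of Proposition 3.1.** The exponential family is minimal and $S$ is bounded. Its mean map is therefore a diffeomorphism from $\mathbb R^k$ onto the interior of the convex support of $S$ (Brown, 1986, Chapter 3). Since $P$ is equivalent to $\mu$, the point $PS$ lies in this interior. Hence $\eta(P)$ is the unique solution of $P_\eta S=PS$. Assumptions 2.1 and 2.2 hold, with $H=\operatorname{Cov}_{P_\eta}(S)$ and $V=\operatorname{Cov}_P(S)$.

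The laws $P_{\eta(P)}$ and $P$ give $T$ the same first and second moments. In particular $g\{\eta(P)\}=\Psi(PT)$. Write $T=t_0+\Lambda S$. Then $G=\dot\Psi\Lambda H$, and
$$GH^{-1}G^\top=\dot\Psi\operatorname{Cov}_{P_\eta}(T)\dot\Psi^\top=\dot\Psi\operatorname{Cov}_P(T)\dot\Psi^\top=GH^{-1}VH^{-1}G^\top.$$

The maximum likelihood estimator $\hat\eta$ converges almost surely to $\eta(P)$, and $g(\hat\eta)=\Psi(\bar T_n)$. The posterior density of $u=\sqrt n(\eta-\hat\eta)$ is proportional to $\pi_0(\hat\eta+u/\sqrt n)e^{-R_n(u)}$, where
$$R_n(u)=n\{K(\hat\eta+u/\sqrt n)-K(\hat\eta)-\nabla K(\hat\eta)^\top u/\sqrt n\}\longrightarrow u^\top Hu/2.$$
By convexity, $R_n(u)\ge c\min(|u|^2,|u|)$ for some $c>0$ and all large $n$. Dominated convergence gives the limit $N(0,H^{-1})$, and the delta method completes the proof. ∎

**Proof of Theorem 4.1.** Solving the two linear systems expresses the root as a rational function of finitely many means of bounded statistics. Proposition 3.1 therefore applies.

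Let $\theta_0$ be the true coefficient in (2.1). Suppose first that the PS model is correct. At the true $\gamma$ we have $W_\gamma=(a_\gamma+b_\gamma)(D-e)$, so this $\gamma$ solves the first system. The last equation becomes $(\theta_0-\theta)P(Db_\gamma)=0$, which gives $\theta=\theta_0$.

If instead $h=\beta_0^\top f$, then $(\theta_0,\beta_0)$ solves the second system for every $\gamma$. It is the unique solution at the fitted $\gamma$. ∎

## Appendix B. Proofs of Theorems 3.2 and 3.3 and Corollary 3.4

**Proof of Theorem 3.2.** For (a), choose a basis $T$ from among the components of the functions $U(\cdot,\xi)$. Then $T$ is bounded, and $U=M(\xi)T$ with $M$ smooth. The implicit function theorem gives $\xi(P)=\Psi(PT)$ near $P_0$, and Proposition 3.1 applies.

We prove (b) in three steps. Let $\mathcal S_\eta\subset L^2(\mu)$ be the span of the entries of $s(\cdot,\eta)$. Since $V$ is nonsingular, (F1) shows that $P\mapsto\eta(P)$ is a submersion. Thus $E=\eta(\mathcal O)$ is open, and on $E$ the Gram matrix $\mu(ss^\top)$ is invertible. It follows that any smooth family of elements of $\mathcal S_\eta$ has smooth coefficients in the basis $s$.

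*Step 1: the dispersion is a function of $\eta$.* By (F1) and (F4), $J^{-1}U=GH^{-1}s$. Hence there is a unique smooth matrix function $A$ on $E$ such that
$$U\{\cdot,g(\eta)\}=A(\eta)s(\cdot,\eta), \tag{B.1}$$
and $A\{\eta(P)\}=JGH^{-1}$.

The same identity gives $GH^{-1}VH^{-1}G^\top=J^{-1}\Omega J^{-\top}$. Define $B(\eta)=G(\eta)A(\eta)^\top$. By calibration,
$$B\{\eta(P)\}=GH^{-1}G^\top J^\top=J^{-1}\Omega=C(P).$$
In particular $B$ is invertible on $E$.

*Step 2: two relations modulo the scores.* Evaluate $U$ and $\dot U$ at $g(\eta)$. Step 1 gives $P(UU^\top+\dot UB)=0$ whenever $\eta(P)=\eta$. By (F2) and (F3),
$$\text{every entry of }\ UU^\top+\dot UB(\eta)\ \text{ lies in }\mathcal S_\eta. \tag{B.2}$$
Differentiating (B.1) shows that the entries of $A\dot s-\dot UG$ lie in $\mathcal S_\eta$. Since $\dot s$ is symmetric,
$$\text{every entry of }\ \dot sA^\top-G^\top\dot U^\top\ \text{ lies in }\mathcal S_\eta. \tag{B.3}$$

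*Step 3: a closed linear differential equation.* For small $v\in\mathbb R^p$ and $j=0,\dots,m$, solve
$$\frac{d\eta_j}{dt}=A(\eta_j)^\top B(\eta_j)^{-1}v,\qquad\eta_j(0)=\eta(P_j),\qquad0\le t\le1.$$
The solutions exist and stay close to their starting points. Since $GA^\top=B$, they all satisfy $g\{\eta_j(t)\}=\xi_0+tv$. The functions $U$ and $\dot U$ are therefore the same along all $m+1$ curves.

Let $\sigma(t)$ stack the score vectors $s\{\cdot,\eta_j(t)\}$, $j=0,\dots,m$. Subtract (B.2) at $\eta_0(t)$ from (B.2) at $\eta_j(t)$. The quadratic term $UU^\top$ cancels, so the entries of
$$\dot U\,[B\{\eta_j(t)\}-B\{\eta_0(t)\}],\qquad j=1,\dots,m,$$
are linear combinations of the entries of $\sigma(t)$.

By (3.1) and continuity, the block matrix formed from these differences has a continuous right inverse when $v$ is small. Thus the entries of $\dot U$ are themselves linear combinations of the entries of $\sigma(t)$, with continuous coefficients. By (B.3), the same is true of
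$$\frac{d}{dt}s\{\cdot,\eta_j(t)\}=\dot sA^\top B^{-1}v.$$

We conclude that $d\sigma/dt=R(t)\sigma$ in $L^2(\mu)$, for a continuous matrix $R(t)$ that does not depend on $z$. Hence $\sigma(1)$ is a fixed matrix times $\sigma(0)$. By (B.1), the entries of $U(\cdot,\xi_0+v)$ lie in
$$\mathcal S_{\eta(P_0)}+\dots+\mathcal S_{\eta(P_m)}.$$
This space does not depend on $v$, and its dimension is at most $(m+1)k$. ∎

**Proof of Theorem 3.3.** Since $\Omega$ is nonsingular, $\xi(P)$ is a submersion. Thus $C$ is a smooth function of $\xi$ near $\xi_0$. We have $P(UU^\top+\dot UC)=0$ at every root. Applying (F2) and (F3) with $U$ in place of $s$ shows that the entries of $UU^\top+\dot UC$ are linear combinations of the entries of $U$, with smooth coefficients. By continuity in $\xi$, this holds for all nearby $\xi$ outside a single null set of $z$.

Along $\xi_0+tv$ we therefore have the Riccati equation
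$$\frac{dU}{dt}=R(t)U-U\,(U^\top C^{-1}v),\qquad U|_{t=0}=T,$$
where $R(t)=O(|v|)$ does not depend on $z$. Define $M_t$ and $w_t$ by
$$\frac{dM_t}{dt}=R(t)M_t,\quad M_0=I,\qquad\frac{dw_t}{dt}=M_t^\top C^{-1}v,\quad w_0=0.$$
For small $v$, the function $M_tT/(1+w_t^\top T)$ is well defined and solves the same equation. Uniqueness gives (3.2) at $t=1$. Moreover $w_1=C(\xi_0)^{-1}v+O(|v|^2)$, so $w$ is a local diffeomorphism.

Now suppose that (3.2) holds. Since $P_0T=0$, the measures $(1+w^\top T)\,dP_0$ are probability laws for $w$ in a small ball. Their score is $s=T/(1+w^\top T)$, which equals $M^{-1}U$ at $w=w(\xi)$. Also $-\dot s=ss^\top$, so $H=V$ and the risk is strictly convex. For $P$ near $P_0$ the minimizer is $w\{\xi(P)\}$. Taking $g$ to be the inverse of $w(\cdot)$ gives (2.3). ∎

**Proof of Corollary 3.4.** Sufficiency follows from Theorems 3.2(a) and 3.3. Suppose that a model is calibrated on a neighborhood of $P_0$. If $C$ is a function of $\xi$ on that neighborhood, Theorem 3.3 gives (3.2).

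Otherwise two laws in the neighborhood have the same root and different dispersions. Theorem 3.2(b) then gives finite rank on a subinterval. For $z$ outside a null set, the functions $U(z,\cdot)$ thus span a finite-dimensional space on that subinterval. By analytic continuation they do so on the whole interval. ∎

## Appendix C. Proofs of Theorems 3.5 and 3.6

Let $\mathcal L$ be a linear space of perturbations. Call $\mathcal O\subset\mathcal P$ *$\mathcal L$-stable* if each $P_0\in\mathcal O$ has an $\epsilon>0$ with this property: $P+\delta\in\mathcal O$ whenever $P\in\mathcal O$ is within $\epsilon$ of $P_0$ and $\delta\in\mathcal L$ has norm less than $\epsilon$. Open sets are $\mathcal L$-stable.

**Lemma C.1.** *Let Assumptions 2.1 and 2.2 hold on a nonempty $\mathcal L$-stable set $\mathcal O$. There are a law $P_0\in\mathcal O$ and a subspace $\mathcal L_1\subset\mathcal L$ of codimension at most $k$ with the following property.*

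*Let $\gamma\mapsto P_\gamma\in\mathcal O$ be continuously differentiable near a point $\gamma_0$ of a Banach space, with $P_{\gamma_0}=P_0$. For $\gamma$ near $\gamma_0$ there are laws $\tilde P_\gamma\in\mathcal O\cap(P_\gamma+\mathcal L)$, tending to $P_0$ as $\gamma\to\gamma_0$, such that*
$$\delta s\{\cdot,\eta(\tilde P_\gamma)\}=0\qquad\text{for all }\delta\in\mathcal L_1.$$

*Proof.* Choose $P_0\in\mathcal O$ to maximize the rank $r\le k$ of the linear map $\delta\mapsto\delta s\{\cdot,\eta(P)\}$ on $\mathcal L$. Let $\mathcal L_1$ be its kernel at $P_0$. If $r=0$, take $\tilde P_\gamma=P_\gamma$.

Otherwise choose $\delta_1,\dots,\delta_r\in\mathcal L$ such that $N=[\delta_1s,\dots,\delta_rs]$ has rank $r$ at $\eta(P_0)$. Define $\nu_j(\eta)=\delta_j\ell(\cdot,\eta)$, and put $u_0=\nu\{\eta(P_0)\}$. Consider the map
$$(\gamma,y)\longmapsto\nu\Big\{\eta\Big(P_\gamma+\sum_jy_j\delta_j\Big)\Big\}.$$
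By (F1), its derivative in $y$ at $(\gamma_0,0)$ is $-N^\top H^{-1}N$, which is invertible. The implicit function theorem gives a continuously differentiable $y(\gamma,u)$, on a product of balls around $(\gamma_0,u_0)$, at which this map takes the value $u$. Write $\eta(\gamma,u)$ for the corresponding minimizer, so that $\nu\{\eta(\gamma,u)\}=u$.

After shrinking the balls, the vectors $\delta_js$ remain independent at $\eta(\gamma,u)$. Fix $\delta\in\mathcal L$. Since $r$ is maximal,
$$\delta s\{\cdot,\eta(\gamma,u)\}=\sum_j\lambda_j(\gamma,u)\,\delta_js\{\cdot,\eta(\gamma,u)\}$$
for unique coefficients $\lambda_j$. By the chain rule, the function $m(\gamma,u)=\delta\ell\{\cdot,\eta(\gamma,u)\}$ has differential $\sum_j\lambda_j\,du_j$. Thus $m$ does not depend on $\gamma$, and neither does $\lambda_j=\partial m/\partial u_j$.

If $\delta\in\mathcal L_1$, then $\lambda(\gamma_0,u_0)=0$, and so $\lambda(\gamma,u_0)=0$ for all $\gamma$. Take $\tilde P_\gamma=P_\gamma+\sum_jy_j(\gamma,u_0)\delta_j$. ∎

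**Lemma C.2.** *Let a working model be calibrated for a scalar parameter on $\mathcal O$. Suppose that $P+t\delta\in\mathcal O$ for small $|t|$, and that $\delta s=0$ at $\eta(P)$. At $\eta(P)$, put $H_\delta=-\delta\dot s$ and*
$$a(t)=(H+tH_\delta)^{-1}G^\top.$$
*Then $a(t)$ is rational in $t$ and has a finite limit $a_\infty$ as $t\to\infty$. Moreover $\delta\{(a_\infty^\top s)^2\}=0$.*

*Proof.* Diagonalize the symmetric matrix $H^{-1/2}H_\delta H^{-1/2}$, with eigenvalues $\kappa_i$. The entries of $a(t)$ are linear combinations of the functions $(1+t\kappa_i)^{-1}$, so the limit exists.

By (F2) and calibration at $P+t\delta$,
$$Ga(t)=a(t)^\top\{V+t\,\delta(ss^\top)\}a(t)$$
for small $|t|$. Both sides are rational in $t$. The identity therefore holds for all $t$ except the poles, whether or not $P+t\delta$ is a probability law. Divide by $t$ and let $t\to\infty$. ∎

**Proof of Theorem 3.5.** Apply Lemma C.1 with $P_\gamma=P_0+\gamma$, where $\gamma$ ranges over all small perturbations. For every $P$ in a small ball $\mathcal O'$ around $P_0$, we obtain a nearby law $\tilde P\in P+\mathcal L$. It satisfies $\varphi_{\tilde P}=\varphi_P$, and $\delta s=0$ at $\eta(\tilde P)$ for all $\delta\in\mathcal L_1$.

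Fix such a $\delta$ and apply Lemma C.2 at $\tilde P$. By (F2) and (F4), $a(t)^\top s=\varphi_{\tilde P+t\delta}=\varphi_P$ for small $|t|$. The scores are linearly independent, so the rational function $a(t)$ is constant. Hence $a_\infty^\top s=\varphi_P$, and $\delta(\varphi_P^2)=0$. ∎

**Proof of Theorem 3.6.** Statement 3 implies statement 2 by Proposition 3.1, applied to $\{T(z_1)+T(z_2)\}/2$. Statement 2 clearly implies statement 1.

Assume statement 1. If $\phi_F$ is the influence function of $\theta$, then that of $\theta(F_P)$ is $\{\phi_F(z_1)+\phi_F(z_2)\}/2$, with $F=F_P$. Let $\mathcal L$ be the symmetric perturbations with zero marginals. Theorem 3.5 gives a ball $\mathcal O'$ on which
$$\delta(\phi_{F_P}\otimes\phi_{F_P})=0\qquad\text{for all }\delta\in\mathcal L_1.$$

Suppose that $k+1$ of these influence functions, say $\phi_1,\dots,\phi_{k+1}$, were linearly independent modulo constants. Choose bounded functions $f_i$ with $\mu f_i=0$ and $\mu(f_i\phi_j)=1\{i=j\}$. The perturbations with densities $f_i\otimes f_i$ lie in $\mathcal L$. Some combination of them, with coefficients not all zero, lies in $\mathcal L_1$. Applying it to $\phi_j\otimes\phi_j$ shows that its $j$th coefficient is zero for every $j$, a contradiction.

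Hence the functions $\phi_{F_P}$, $P\in\mathcal O'$, have a basis $T$ modulo constants with at most $k$ elements. Along any segment in $\mathcal O'$ on which $F_PT$ is constant, the derivative of $\theta(F_P)$ vanishes. So $\theta(F_P)=\Psi(F_PT)$ on $\mathcal O'$. The affine map $P\mapsto F_PT$ has an affine right inverse through each point, so $\Psi$ is smooth. ∎

## Appendix D. Proof of Theorem 4.2

**Part (a).** Let $\mathcal O$ be the relatively open subset of $\mathcal M$. Let $\mathcal L$ consist of the perturbations whose density $f$ satisfies
$$\int_{-1}^1f(x,d,y)\,dy=\int_{-1}^1yf(x,d,y)\,dy=0\qquad\text{for all }(d,x).$$
These change neither the law of $(D,X)$ nor $\mathbb E(Y\mid D,X)$. Thus $\mathcal O$ is $\mathcal L$-stable.

*Step 1: the form of the influence function.* Fix $P\in\mathcal O$, with PS $e$, and put $\varphi=GH^{-1}s$. Differentiating $g\{\eta(P)\}=\theta(P)$ along $\mathcal L$ gives $\delta\varphi=0$ for all $\delta\in\mathcal L$.

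For each $(d,x)$, let the superscript $\perp$ denote the residual after projection on $1$ and $y$. If $f$ is bounded, then $f^\perp$ is the density of an element of $\mathcal L$. So $\mu(f\varphi^\perp)=\mu(f^\perp\varphi)=0$. Hence $\varphi^\perp=0$, that is,
$$\varphi=\alpha(d,x)+\zeta(d,x)y.$$

Let $p(d,x)$ be the density of $(D,X)$ under $P$. For $\tau\in\mathbb R$ and bounded $b$, take the perturbation with density $3y\,p(d,x)\{\tau d+b(x)\}$. Adding $t$ times this perturbation changes the conditional mean by $t\{\tau d+b(x)\}$. For small $|t|$ the law stays in $\mathcal O$, and $\theta$ changes by $t\tau$. Therefore
$$P[\zeta(D,X)\{\tau D+b(X)\}]=\tau.$$
Taking $\tau=0$ gives $\mathbb E(\zeta\mid X)=0$. Taking $\tau=1$ then gives
$$\varphi=\alpha(d,x)+\{d-e(x)\}c(x)y,\qquad P\{e(1-e)c\}=1, \tag{D.1}$$
for some $c\in L^2(\mu_X)$.

*Step 2: moving the PS.* Take $P_0$ and $\mathcal L_1$ from Lemma C.1, and let $e_{\gamma_0}$ be the PS of $P_0$. Form $P_\gamma$ by replacing this PS by $e_\gamma$, keeping the law of $X$ and the law of $Y$ given $(D,X)$. The lemma gives an open set $\Gamma\ni\gamma_0$ and laws $\tilde P_\gamma\in\mathcal O$ with PS $e_\gamma$. At each $\eta(\tilde P_\gamma)$ we have $\delta s=0$ for all $\delta\in\mathcal L_1$.

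For $\delta\in\mathcal L$ with density $f$, put
$$\omega_\delta(d,x)=\tfrac12\int_{-1}^1y^2f(x,d,y)\,dy.$$
Every bounded function $\omega$ arises in this way, from $f=\frac{45}{4}(y^2-\frac13)\omega$. So $\{\omega_\delta:\delta\in\mathcal L_1\}$ has codimension at most $k$ among the bounded functions of $(d,x)$. Let $\mathcal F$ be its annihilator among the integrable functions of $(d,x)$. Then $\dim\mathcal F\le k$, and $\mathcal F$ does not depend on $\gamma$.

*Step 3: calibration.* Fix $\gamma\in\Gamma$, and evaluate $s$ at $\eta(\tilde P_\gamma)$. Let $\mathcal A\subset\mathbb R^k$ be the subspace of vectors $a$ such that
$$a^\top s=\alpha_a(d,x)+\{d-e_\gamma(x)\}c_a(x)y$$
for some functions $\alpha_a$ and $c_a$. The map $a\mapsto c_a$ is linear. Its range $\mathcal C\subset L^2(\mu_X)$ is finite-dimensional, and it is nonzero by (D.1). For $\delta\in\mathcal L$ and $a\in\mathcal A$,
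$$\delta\{(a^\top s)^2\}=Q_\delta(c_a),\qquad\text{where }Q_\delta(c)=\int(d-e_\gamma)^2c^2\,\omega_\delta\,d\mu.$$

Take $\delta\in\mathcal L_1$ and apply Lemma C.2 at $\tilde P_\gamma$. For small $|t|$, (D.1) at $\tilde P_\gamma+t\delta$ shows that $a(t)$ lies in the affine space
$$\{a\in\mathcal A:\ \tilde P_\gamma[e_\gamma(1-e_\gamma)c_a]=1\}.$$
Since $a(t)$ is rational, $a_\infty$ lies in this space too. Thus $c_{a_\infty}\ne0$, while Lemma C.2 gives $Q_\delta(c_{a_\infty})=0$.

It follows that the linear space $\{Q_\delta:\delta\in\mathcal L_1\}$ contains no positive definite form on $\mathcal C$. Separate this space from the open cone of positive definite forms. In a basis $c_1,\dots,c_m$ of $\mathcal C$, we obtain a nonzero positive semidefinite matrix $R$ that is orthogonal to the matrix of every such $Q_\delta$. The function $\rho=\sum_{i,j}R_{ij}c_ic_j$ is nonnegative and nonzero, and
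$$\int(d-e_\gamma)^2\rho\,\omega_\delta\,d\mu=0\qquad\text{for all }\delta\in\mathcal L_1.$$
Hence $f_\gamma=(d-e_\gamma)^2\rho$ belongs to $\mathcal F$, and (4.2) holds on $\{\rho>0\}$.

**Part (b).** If $x_0$ is an atom of $\mu_X$, then on $\mathcal M$
$$\theta=\mathbb E(Y\mid D=1,X=x_0)-\mathbb E(Y\mid D=0,X=x_0).$$
This is a smooth function of four means, so Proposition 3.1 gives a calibrated likelihood.

Now suppose that $\mu_X$ has no atom and that a calibrated model exists. Take $\mathcal F$ and $\Gamma$ from part (a). For independent $X,X'\sim\mu_X$ we have $X\ne X'$ almost surely. By Fubini's theorem, $v^\top(X-X')\ne0$ almost surely for Lebesgue-almost every $v$. We may therefore choose $v\in\Gamma$ such that $v^\top X$ has no atom.

Put $O(u)=[L(u)/\{1-L(u)\}]^2$, which is real analytic on $\mathbb R$. As $u\to-\infty$,
$$\log O(u)\sim-c|u|^b \tag{D.2}$$
for some $c>0$. Here $b=2$ for the probit link, and $b=1$ for the other two links.

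Let $t(x)\in\mathbb R^{2k}$ list the values at $(0,x)$ and $(1,x)$ of a basis of $\mathcal F$, padded with zeros if necessary. For each $\lambda$ in a small interval around 1, (4.2) expresses $O(\lambda v^\top x)$ as a ratio of linear forms in $t(x)$. This holds on a set $A_\lambda$ of positive measure, on which the denominator is nonzero.

For some $\epsilon>0$, uncountably many $\lambda$ satisfy $\mu_X(A_\lambda)\ge\epsilon$. Among them choose an infinite sequence $\lambda_j$ such that the numbers $\lambda_j^b$ are linearly independent over $\mathbb Q$. The set $\limsup_jA_{\lambda_j}$ has measure at least $\epsilon$. There are only countably many finite sets of indices, so some $2k+1$ of the sets $A_{\lambda_j}$ have an intersection $A$ of positive measure. Relabel their indices as $1,\dots,2k+1$.

Any $2k+1$ rational functions of $2k$ variables are algebraically dependent. There is thus a nonzero polynomial $\Pi$ such that
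$$\Pi\{O(\lambda_1u),\dots,O(\lambda_{2k+1}u)\}=0$$
for all $u=v^\top x$ with $x\in A$. This set of values of $u$ is uncountable, because $v^\top X$ has no atom. By analyticity the identity holds for all real $u$.

By (D.2), the monomial with exponents $(n_j)$ has logarithm
$$-\Big\{c\sum_jn_j\lambda_j^b+o(1)\Big\}|u|^b\qquad\text{as }u\to-\infty.$$
The sums $\sum_jn_j\lambda_j^b$ are distinct for distinct monomials. One monomial of $\Pi$ therefore dominates all the others, and the expression cannot vanish identically. This contradiction completes the proof. ∎
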